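# A short proof of the pointwise complexity bound for an inexact block-decomposition method in conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a direct proof of the $O(1/\sqrt{k})$ pointwise iteration-complexity bound of Monteiro, Ortiz and Svaiter for their inexact scaled block-decomposition (BD) method for conic programming. As in their theorem, the problem has a primal-dual optimal solution with zero duality gap, the scaling factors are fixed, and the relative error tolerance is less than one. The original argument passes through a maximal monotone reformulation, a general BD framework, and the complexity theory of the hybrid proximal extragradient method. Ours obtains the same constant by summing one inequality, derived from the normal cone property of a projection, the expansion of a square, and the triangle inequality. It uses no lower bound on the extragradient stepsizes. As a result, the constant remains valid for every stepsize that passes the method's error test, and not only for the largest one.

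## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be real inner product spaces of finite dimension, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of either one. Given a linear map $A:\mathcal X\to\mathcal Y$, vectors $b\in\mathcal Y$ and $c\in\mathcal X$, and a closed convex cone $K\subseteq\mathcal X$, consider the conic program

$$\min\{\langle c,x\rangle : Ax=b,\ x\in K\} \tag{1}$$

and its dual

$$\max\{\langle b,y\rangle : A^*y+z=c,\ z\in K^*\}. \tag{2}$$

Here $A^*$ is the adjoint of $A$, and $K^*:=\{z:\langle x,z\rangle\ge0\ \ \forall x\in K\}$.

Many first-order methods for (1) project onto $\{x:Ax=b\}$ at every iteration, which can be too expensive for large semidefinite programs. In [4], Monteiro, Ortiz and Svaiter propose a block-decomposition (BD) method that instead solves a linear system up to a relative error. Their main theorem [4, Theorem 3.2] gives an explicit $O(1/\sqrt k)$ bound on the best optimality residual among the first $k$ iterations.

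That theorem rests on several earlier papers. In [9], Solodov and Svaiter introduce the hybrid proximal extragradient (HPE) method for maximal monotone inclusions. In [7], Monteiro and Svaiter establish its iteration-complexity (see also [1, Theorem 2.3]), and in [8] they show that a family of BD methods are instances of it. Adaptive stepsizes are added in [5, 6]. Accordingly, the proof in [4] has four stages:

- **S.1)** The optimality conditions are recast as a two-block maximal monotone inclusion.
- **S.2)** The method is identified as an instance of the adaptive BD-HPE framework.
- **S.3)** A $2\times2$ eigenvalue condition of that framework shows that each extragradient stepsize $\lambda_k$ is at least the proximal stepsize $\tilde\lambda$.
- **S.4)** The HPE theory bounds a residual in terms of $\lambda_i\sum_{j\le k}\lambda_j$, and S.3 converts this into a rate.

The aim of this paper is a shorter proof that invokes none of these results. The simplification comes from using the method's error test at two different stepsizes. At $\lambda_k$, the test shows that the squared distance to a solution drops by at least a fixed multiple of the squared trial displacement. At $\tilde\lambda$, it shows that the same displacement controls the residual. Neither conclusion contains $\lambda_k$. Hence, the comparison of stepsizes in S.3 and the weighted estimate in S.4 are not needed. A single cancellation replaces the operator theory of S.1 and S.2, and a sum of two squares replaces the eigenvalue condition.

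The individual devices are known. The distance identity (17) below is the one behind the HPE method [9], and combining it with the triangle inequality and a telescoping sum follows [7]. Proposition 3.1 is a special case of [8, Proposition 3.1], which we verify directly. Keeping the proximal parameter separate from the length of the update is familiar from hybrid projection methods [10]; see [2, 3] for recent frameworks of that kind. Our contribution is to arrange these devices into a direct proof that gives the constant of [4] for every stepsize passing the test.

Section 2 states the assumption and the algorithm. Section 3 contains the theorem and its proof, and Section 4 closes with some remarks.

### 1.1 Notation

For a nonempty closed convex set $C\subseteq\mathcal X$, we write $\Pi_C$ for the projection onto $C$. The normal cone of $C$ at $x\in C$ is

$$N_C(x):=\{n:\langle n,x'-x\rangle\le0\ \ \forall x'\in C\},$$

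and $N_C(x):=\emptyset$ if $x\notin C$. The optimality condition of the projection problem reads

$$x-\Pi_C(x)\in N_C(\Pi_C(x))\qquad\forall x\in\mathcal X. \tag{3}$$

Given scaling factors $\theta,\xi>0$, we equip $\mathcal W:=\mathcal Y\times\mathcal X$ and $\mathcal H:=\mathcal X\times\mathcal W$ with the norms

$$\|(y,x)\|_{\mathcal W}^2:=\|y\|^2+\xi^{-1}\|x\|^2,\qquad \|(z,y,x)\|_{\mathcal H}^2:=\theta^{-1}\|z\|^2+\|(y,x)\|_{\mathcal W}^2,$$

and with the corresponding inner products $\langle\cdot,\cdot\rangle_{\mathcal W}$ and $\langle\cdot,\cdot\rangle_{\mathcal H}$.

## 2 The inexact scaled BD method

This section has two parts. Subsection 2.1 recalls the optimality conditions of (1) and (2), and Subsection 2.2 describes the method of [4].

### 2.1 The optimality conditions

We make only one assumption on the problem, namely condition B.2 of [4]:

**B)** there exists $\bar x\in\mathcal X$ such that $0\in c+N_{\mathcal M}(\bar x)+N_K(\bar x)$, where $\mathcal M:=\{x:Ax=b\}$.

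Let $P^*$ and $D^*$ be the optimal sets of (1) and (2). Under B these closed sets are nonempty, and all $x^*\in P^*$ and $(z^*,y^*)\in D^*$ satisfy

$$Ax^*=b,\quad A^*y^*+z^*=c,\quad x^*\in K,\quad z^*\in K^*,\quad \langle x^*,z^*\rangle=0. \tag{4}$$

For completeness, we recall the standard reason. The cone $N_{\mathcal M}(\bar x)$ is the range of $A^*$, so $c=A^*\bar y+\bar z$ for some $\bar y$ and some $\bar z\in-N_K(\bar x)$. Testing the latter inclusion at the points of $\bar x+K$ and at $0$ gives $\bar z\in K^*$ and $\langle\bar x,\bar z\rangle=0$. Every primal-dual feasible triple has gap $\langle c,x\rangle-\langle b,y\rangle=\langle x,z\rangle\ge0$. Thus $(\bar z,\bar y,\bar x)$ is optimal and the two optimal values agree, which gives (4).

### 2.2 The algorithm

We write $p^k=(z^k,y^k,x^k)$ for the iterates and $\tilde p^k=(\tilde z^k,\tilde y^k,\tilde x^k)$ for the trial points.

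---

**Algorithm 1:** The BD method of [4], with any admissible stepsize

**0)** Choose $p^0\in\mathcal H$, $\theta,\xi>0$ and $0\le\sigma_w<\sigma<1$. Set $k=1$ and

$$\tilde\lambda:=\sqrt{\frac{\sigma^2-\sigma_w^2}{\theta\xi}},\qquad Q:=\begin{bmatrix}I&\tilde\lambda A\\-\tilde\lambda\xi A^*&I\end{bmatrix}. \tag{5}$$

**1)** Compute $\tilde z^k=\Pi_{K^*}(z^{k-1}-\tilde\lambda\theta x^{k-1})$.

**2)** With $q_k:=\tilde\lambda\big(b-Ax^{k-1},\ \xi(A^*y^{k-1}+\tilde z^k-c)\big)$, find $\Delta_k=(\Delta_k^y,\Delta_k^x)\in\mathcal W$ such that

$$\|Q\Delta_k-q_k\|_{\mathcal W}\le\sigma_w\|\Delta_k\|_{\mathcal W}, \tag{6}$$

and put $(\tilde y^k,\tilde x^k)=(y^{k-1},x^{k-1})+\Delta_k$.

**3)** Put $d^k:=\tilde p^k-p^{k-1}$ and $v^k:=(v_z^k,v_y^k,v_x^k)$, where

$$v_z^k=\theta\Delta_k^x+\frac{z^{k-1}-\tilde z^k}{\tilde\lambda},\qquad v_y^k=A\tilde x^k-b,\qquad v_x^k=\xi(c-A^*\tilde y^k-\tilde z^k). \tag{7}$$

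Let $\lambda_k$ be any *admissible* stepsize, that is, any $\lambda>0$ with

$$\|\lambda v^k+d^k\|_{\mathcal H}\le\sigma\|d^k\|_{\mathcal H}. \tag{8}$$

**4)** Put $p^k=p^{k-1}-\lambda_kv^k$, increase $k$ by one, and return to step 1.

---

Three comments are in order. First, step 2 can always be carried out, since the identity $\langle Q\Delta,\Delta\rangle_{\mathcal W}=\|\Delta\|_{\mathcal W}^2$ shows that $Q$ is invertible. Second, admissible stepsizes exist by Proposition 3.1 below. Third, the algorithm of [4] is the special case in which $\lambda_k$ is the largest admissible stepsize. A largest one exists unless $v^k=0$, in which case $p^k$ does not depend on $\lambda_k$.

## 3 A direct proof of the complexity bound

In this section, we check that $\tilde\lambda$ passes the test (8) and then prove the theorem.

**Proposition 3.1.** *The stepsize $\tilde\lambda$ is admissible at every iteration of Algorithm 1.*

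*Proof.* Substituting (7) gives $\tilde\lambda v^k+d^k=(\tilde\lambda\theta\Delta_k^x,\ Q\Delta_k-q_k)$. Hence, by (5) and (6),

$$\|\tilde\lambda v^k+d^k\|_{\mathcal H}^2\le(\sigma^2-\sigma_w^2)\,\xi^{-1}\|\Delta_k^x\|^2+\sigma_w^2\|\Delta_k\|_{\mathcal W}^2\le\sigma^2\|d^k\|_{\mathcal H}^2.\qquad\square$$

Conclusions (10) and (12) of the next result are those of [4, Theorem 3.2]. In equation (30) of [4], the subscripts of $v_x^k$ and $v_y^k$ are interchanged by a misprint; definition (9) is the one required by equation (31) there.

**Theorem 3.2.** *Assume B, and run Algorithm 1 with any admissible stepsizes. Define*

$$r_z^k:=\theta^{-1}v_z^k,\qquad r_y^k:=v_y^k,\qquad r_x^k:=\xi^{-1}v_x^k, \tag{9}$$

*and let*

$$d_{0,P}:=\min_{x\in P^*}\|x-x^0\|,\qquad d_{0,D}:=\min_{(z,y)\in D^*}\sqrt{\|z-z^0\|^2+\|y-y^0\|^2},$$

$$R^2:=\max\{1,\theta^{-1}\}\,d_{0,D}^2+\xi^{-1}d_{0,P}^2 .$$

*Then, for every $k\ge1$,*

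$$r_z^k\in\tilde x^k+N_{K^*}(\tilde z^k),\qquad r_y^k=A\tilde x^k-b,\qquad r_x^k=c-A^*\tilde y^k-\tilde z^k, \tag{10}$$

*and*

$$\sum_{i=1}^k\left(\theta\|r_z^i\|^2+\|r_y^i\|^2+\xi\|r_x^i\|^2\right)\le\frac{\xi\theta}{\sigma^2-\sigma_w^2}\cdot\frac{1+\sigma}{1-\sigma}\,R^2. \tag{11}$$

*In particular, some $i\le k$ satisfies*

$$\sqrt{\theta\|r_z^i\|^2+\|r_y^i\|^2+\xi\|r_x^i\|^2}\le\sqrt{\frac{\xi\theta}{k(\sigma^2-\sigma_w^2)}}\,\sqrt{\frac{1+\sigma}{1-\sigma}\,R^2}. \tag{12}$$

*Proof.* The two equalities in (10) hold by definition. The inclusion follows from (7), step 1 and (3), since

$$n^k:=r_z^k-\tilde x^k=\frac{(z^{k-1}-\tilde\lambda\theta x^{k-1})-\tilde z^k}{\tilde\lambda\theta}\in N_{K^*}(\tilde z^k). \tag{13}$$

Let $x^*$ and $(z^*,y^*)$ attain $d_{0,P}$ and $d_{0,D}$. Then $p^*:=(z^*,y^*,x^*)$ satisfies

$$\|p^0-p^*\|_{\mathcal H}^2\le R^2. \tag{14}$$

Write $(\delta_z,\delta_y,\delta_x):=\tilde p^k-p^*$. By (4) and (10), we have $r_y^k=A\delta_x$ and $r_x^k=-A^*\delta_y-\delta_z$. Therefore,

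$$\begin{aligned}
\langle v^k,\tilde p^k-p^*\rangle_{\mathcal H}
&=\langle\tilde x^k+n^k,\delta_z\rangle+\langle A\delta_x,\delta_y\rangle-\langle A^*\delta_y+\delta_z,\delta_x\rangle\\
&=\langle x^*+n^k,\delta_z\rangle
=\langle x^*,\tilde z^k\rangle+\langle n^k,\tilde z^k-z^*\rangle\ \ge\ 0.
\end{aligned} \tag{15}$$

The last equality uses $\langle x^*,z^*\rangle=0$. The final two terms are nonnegative, the first because $x^*\in K$ and $\tilde z^k\in K^*$, and the second by (13) and $z^*\in K^*$.

We now use the test (8) twice. At $\lambda=\tilde\lambda$, where it holds by Proposition 3.1, the triangle inequality gives

$$\tilde\lambda\|v^k\|_{\mathcal H}\le(1+\sigma)\|d^k\|_{\mathcal H}. \tag{16}$$

To use it at $\lambda=\lambda_k$, note that

$$\|p^{k-1}-p^*\|_{\mathcal H}^2-\|p^k-p^*\|_{\mathcal H}^2=\|d^k\|_{\mathcal H}^2-\|\lambda_kv^k+d^k\|_{\mathcal H}^2+2\lambda_k\langle v^k,\tilde p^k-p^*\rangle_{\mathcal H}, \tag{17}$$

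because both sides expand to $2\lambda_k\langle v^k,p^{k-1}-p^*\rangle_{\mathcal H}-\lambda_k^2\|v^k\|_{\mathcal H}^2$. Applying (8) and (15), and then (16), we obtain

$$\|p^{k-1}-p^*\|_{\mathcal H}^2-\|p^k-p^*\|_{\mathcal H}^2\ \ge\ (1-\sigma^2)\|d^k\|_{\mathcal H}^2\ \ge\ \frac{1-\sigma}{1+\sigma}\,\tilde\lambda^2\|v^k\|_{\mathcal H}^2. \tag{18}$$

Finally, $\|v^k\|_{\mathcal H}^2=\theta\|r_z^k\|^2+\|r_y^k\|^2+\xi\|r_x^k\|^2$. Summing (18) over the first $k$ iterations and using (5) and (14) gives (11). The smallest term of that sum satisfies (12). $\square$

We add three observations about Theorem 3.2.

First, the proof covers stepsizes for which stage S.3 fails. If $\tilde z^k\ne z^{k-1}$, then the last inequality in the proof of Proposition 3.1 is strict, so some stepsizes below $\tilde\lambda$ are admissible. When $v^k\neq0$, relations (8) and (16) do give $\lambda_k\ge\tilde\lambda(1-\sigma)/(1+\sigma)$. However, using this lower bound in S.4 would multiply the right-hand side of (12) by $(1+\sigma)/(1-\sigma)$.

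Second, the stepsize-dependent estimate of S.4 can be recovered if it is wanted. Let $d_0$ be the distance from $p^0$ to $D^*\times P^*$ in the norm $\|\cdot\|_{\mathcal H}$. Inequality (18) holds for every $p^*\in D^*\times P^*$. It also holds with $\lambda_k$ in place of $\tilde\lambda$, because (16) does. Hence $\sum_{j\le k}\lambda_j^2\|v^j\|_{\mathcal H}^2\le d_0^2(1+\sigma)/(1-\sigma)$, and an index $i\le k$ minimizing $\lambda_i\|v^i\|_{\mathcal H}^2$ satisfies

$$\|v^i\|_{\mathcal H}^2\le\frac{1+\sigma}{1-\sigma}\cdot\frac{d_0^2}{\lambda_i\sum_{j\le k}\lambda_j}.$$

This is the estimate of [4, Theorem 2.3] in the case of Algorithm 1.

Third, (11) has the usual consequences of summability. The whole sequence of residuals tends to zero, and

$$\min_{i\le k}\|v^i\|_{\mathcal H}^2\le\frac2k\sum_{i>k/2}\|v^i\|_{\mathcal H}^2=o(1/k).$$

## 4 Concluding remarks

The proof separates the roles of the ingredients of the method. The projection supplies the sign in (15). The linear solver enters only through Proposition 3.1, where the choice of $\tilde\lambda$ divides the tolerance $\sigma^2$ into $\sigma_w^2$ for the solver and $\sigma^2-\sigma_w^2$ for the use of $x^{k-1}$ instead of $\tilde x^k$ in step 1. The extragradient stepsize needs only to pass (8). Surjectivity of $A$, which is assumed in [4], is not used.

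Like [4, Theorem 3.2], Theorem 3.2 counts outer iterations and treats fixed values of $\theta$ and $\xi$. It makes no claim about the dynamic scaling heuristic used in the experiments of [4].
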